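# The Price of Myopia in Dynamic Trading with Quadratic Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Gârleanu and Pedersen (2009), a one-period optimizer with rescaled costs and reweighted signals is dynamically optimal if the cost matrix is proportional to the covariance matrix. We determine how much of this result survives for general cost matrices. Let the investor start with no position, and let $n$ be the number of signal decay rates (in general, the degree of the minimal polynomial of the mean-reversion matrix). In the worst case, the best combination of $m\le n$ such optimizers earns exactly the fraction $m/(2n)$ of the optimal mean-variance value. For $m\ge n$, the worst-case loss is $e^{-\pi\sqrt{m/n}}$ up to an absolute constant factor. The same laws govern rules that trade all securities at a common speed. The guarantees hold for any number of securities and any correlations. For Gaussian signals that are independent across decay rates, an explicit one-period rule earns at least $1/(4n)$ of the optimal value under any symmetric convex position constraint.

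---

Many portfolios are managed by solving a one-period problem every day. The manager supplies a risk model, a cost model, and a vector of alphas. Since a position is held for longer than a day, she scales the cost model down by an amortization factor, and she may also shrink the signals that fade quickly.

Gârleanu and Pedersen (2009), henceforth GP, give this practice an exact foundation in one case. Suppose that the cost matrix $\Lambda$ is proportional to the covariance matrix $\Sigma$. Then the optimal policy moves every security toward a target at one common speed (their Proposition 2), and a suitably retuned static optimizer reproduces it (their Example 3). For other cost matrices the optimal speed is a matrix, and neither simplification is exact. Securities of similar risk can differ greatly in liquidity, so it matters how much is then lost.

This paper gives a sharp answer, measured by GP's objective from a zero initial position. The worst-case loss depends on a single integer, the number $n$ of alpha-decay rates. The best static optimizer always earns at least $1/(2n)$ of the optimal value, and we construct economies in which it earns arbitrarily little more. The same is true of the best single-speed rule. With one decay rate, at most half of the value is lost, however many securities there are. With many decay rates, almost all of it can be lost.

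A manager can respond by running $m$ sub-portfolios, or sleeves, each with its own amortization factor or speed. Each of the first $n$ sleeves adds exactly $1/(2n)$ to the guarantee. After that, the worst-case loss is of order $e^{-\pi\sqrt{m/n}}$. The worst cases need a patient investor and widely dispersed liquidity, and we quantify this as well.

We then consider two settings beyond GP's closed form, for Gaussian signals that are independent across decay rates. Under symmetric convex position constraints, an explicit static rule earns at least $1/(4n)$ of the optimal constrained value. Under persistent price impact with symmetric, exponentially decaying components, single-speed sleeves keep the sharp guarantee $m/(2n)$.

Three lines of work are related to ours. The first solves quadratic trading problems exactly. It includes Grinold (2006), GP, Gârleanu and Pedersen (2016), Abi Jaber, Neuman, and Tuschmann (2024), and Smerlak (2026). Our proofs begin with the standard factorization of the quadratic penalty, which Smerlak develops for general impact kernels.

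The second studies simple policies. Amortizing costs over a holding period is a textbook device (Grinold and Kahn (2000)). Brown and Smith (2011) and Boyd, Mueller, O'Donoghue, and Wang (2014) compute bounds which show that heuristics are nearly optimal in particular instances. Boyd, Johansson, Kahn, Schiele, and Schmelzer (2024) argue from such evidence, and from the quadratic case, that single-period methods should remain close to optimal under constraints. We know of no earlier result that determines the worst case of a retuned static rule in GP's model, or that gives it a dimension-free share of the optimal value under constraints.

The third supplies our mathematical tools. We use an orthogonal decomposition familiar from dilation theory (Sz.-Nagy and Foias (1970)). Root-exponential rates and the logarithmic averaging argument behind our second lower bound go back to Newman (1964). The matching upper bound uses a lemma of Ganelius (1976).

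Section 1 describes the model and the two families of rules. Section 2 states the sharp bounds, and Section 3 treats constraints and persistent impact. Section 4 evaluates the bounds at GP's commodity parameters, and Section 5 concludes. All proofs are in the Appendix.

## 1 Model

### 1.1 Discrete-Time Framework

There are $S$ securities and $K$ signals. At times $t=0,1,\dots$, alphas satisfy

$$\alpha_t=Bf_t,\qquad f_{t+1}=(I-\Phi)f_t+\varepsilon_{t+1},\qquad E_t\,\varepsilon_{t+1}=0. \tag{1}$$

The process $f$ is stationary with finite variance, and the eigenvalues of $I-\Phi$ lie in the open unit disc. The shocks may have any covariance and need not be Gaussian.

The investor starts from $x_{-1}=0$. She chooses adapted positions with $\sum_t(1-\rho)^tE|x_t|^2<\infty$ to maximize

$$J(x)=\rho\,E\sum_{t\ge0}(1-\rho)^t\Big(x_t^\top\alpha_t-\frac\gamma2x_t^\top\Sigma x_t-\frac12\Delta x_t^\top\Lambda\Delta x_t\Big). \tag{2}$$

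Here $\Delta x_t=x_t-x_{t-1}$, $\rho\in(0,1)$, $\gamma>0$, and $\Sigma$ and $\Lambda$ are symmetric positive definite. This is GP's objective, averaged over $f_0$ and multiplied by $\rho$. We write $V^*$ for its maximum and assume $V^*>0$.

The *number of decay rates*, $n$, is the degree of the minimal polynomial of $\Phi$. If $\Phi$ is diagonal, $n$ is the number of its distinct diagonal entries. For instance, three characteristics observed on a thousand stocks give $K=3000$. If each characteristic decays at the same rate for every stock, then $n\le3$.

### 1.2 Static and Single-Speed Rules

A *static rule* has a cost multiplier $s>0$ and an $S\times K$ matrix $\tilde B$, and sets

$$x_t=\arg\max_x\Big\{x^\top\tilde Bf_t-\frac\gamma2x^\top\Sigma x-\frac s2(x-x_{t-1})^\top\Lambda(x-x_{t-1})\Big\}. \tag{3}$$

Changing $\gamma$ as well would add nothing, since the maximand can be rescaled. The manager may thus use any linear combination of the signals as her alphas, but she keeps the risk and cost matrices up to scalars. This restriction is essential: with freely chosen matrices, she could enter the value function into (3).

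A *single-speed rule* has a scalar speed $a\in(0,1]$ and an $S\times K$ matrix $M$, and sets

$$x_t=(1-a)x_{t-1}+aMf_t. \tag{4}$$

Fix either family. An *$m$-sleeve strategy* is a sum of at most $m$ rules from that family. Each sleeve starts at zero and updates its own position. Risk and costs are charged on the total position, so opposite trades are netted. Let $V_m$ be the supremum of $J$ over these strategies, with all parameters tuned to the economy. The worst-case share is

$$F(m,n)=\inf\,\frac{V_m}{V^*}, \tag{5}$$

where the infimum is over all economies (1)–(2) with $n$ decay rates. GP's results say that $V_1=V^*$ when $\Lambda=\lambda\Sigma$.

## 2 Sharp Bounds

Each proposition in this section holds for both families.

**Proposition 1** *For $1\le m\le n$,*

$$F(m,n)=\frac m{2n}. \tag{6}$$

*The infimum is approached by economies with $2n$ securities, diagonal $\Sigma$ and $\Lambda$, and $n$ independent Gaussian signals, in which each security loads on one signal.*

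To see where $2n$ comes from, place all horizons on a logarithmic axis. A security has a natural trading horizon, set by the ratio of its cost to its risk. Its signal has a decay horizon. A rule also has a horizon, roughly $1/s$ or $1/a$. The rule captures most of the security's value when its horizon lies well inside the window between the other two, and little when it lies far outside.

**Example 1: Disjoint windows**

Take $n$ signals with widely separated decay rates. Let each predict two securities, one whose trading horizon is much shorter than the signal's and one whose trading horizon is much longer. Space the signals so that the $2n$ windows do not overlap, and scale the alphas so that all securities are equally valuable. One rule then collects at most about one window's worth of value. Proposition 1 says that no economy is worse than this one, even with correlated or oscillating signals.

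With $n$ sleeves, the guarantee reaches one half. The next result describes how the other half is recovered.

**Proposition 2** *There is an absolute constant $C$ such that, for all $m\ge n\ge1$,*

$$e^{-\pi\sqrt{m/n}}\;\le\;1-F(m,n)\;\le\;C\,e^{-\pi\sqrt{m/n}}. \tag{7}$$

Hence, as $\epsilon\to0$, the number of sleeves that is necessary and sufficient to guarantee the share $1-\epsilon$ is $(1+o(1))\,n\log^2(1/\epsilon)/\pi^2$. The exact optimum can involve $S$ different speeds, but the number needed for a given accuracy is bounded independently of $S$.

The loss can also be bounded by the distance from GP's proportional case. Let $\chi$ be the ratio of the largest to the smallest eigenvalue of $\Lambda^{-1}\Sigma$. Then $\chi=1$ exactly when $\Lambda=\lambda\Sigma$.

**Proposition 3** *In every economy,*

$$\frac{V_1}{V^*}\;\ge\;\frac1{1+\min\{\frac18\log\chi,\ \frac14\log(4/\rho)\}}. \tag{8}$$

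*Conversely, for each $\chi_0>1$ there is an economy with $\chi\le\chi_0$ and $V_1/V^*\le8/\log\chi_0$.*

When $n$ and $\rho$ are unrestricted, the supremum of $V^*/V_1$ over economies with $\chi\le\chi_0$ therefore lies between $\frac18\log\chi_0$ and $1+\frac18\log\chi_0$. The price of myopia is unbounded, but it grows slowly.

## 3 Constraints and Persistent Price Impact

In this section we impose more structure on the signals.

**Assumption G** *The process $f$ is Gaussian, and $\varepsilon_{t+1}$ is independent of the information at time $t$. The matrix $\Phi$ is diagonal, with distinct values $\phi_1,\dots,\phi_n\in(0,1]$. The groups $f^1,\dots,f^n$ of signals having these decay rates are mutually independent.*

Signals within a group may be correlated. We write $\alpha=\sum_k\alpha^k$, where $\alpha^k$ is the contribution of $f^k$.

### 3.1 Position Constraints

Suppose that $x_t$ must lie in a nonempty closed convex set $\mathcal C$ with $\mathcal C=-\mathcal C$. This covers symmetric position limits, gross-exposure limits, risk caps, and factor neutrality. It does not cover a ban on short sales. Let $V^*_{\mathcal C}$ be the optimal value over all adapted strategies in $\mathcal C$, including nonlinear ones.

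For each $k$, put $s_k=1-(1-\rho)(1-\phi_k)$ and define

$$x^k_t=\arg\max_{x\in\mathcal C}\Big\{\frac12x^\top\alpha^k_t-\frac\gamma2x^\top\Sigma x-\frac{s_k}2(x-x^k_{t-1})^\top\Lambda(x-x^k_{t-1})\Big\}. \tag{9}$$

This rule halves the alpha of one group and amortizes costs over that group's discounted lifetime $1/s_k$.

**Proposition 4** *Under Assumption G,*

$$\max_kJ(x^k)\;\ge\;\frac{V^*_{\mathcal C}}{4n}. \tag{10}$$

*If $\mathcal C=\mathbb R^S$, then $J(\sum_kx^k)=\sum_kJ(x^k)\ge V^*/2$.*

With one decay rate, a single convex program per period thus earns at least a quarter of the value of the constrained dynamic program, in any dimension. By Proposition 1, no retuning can raise the constant in (10) above $1/(2n)$. We do not determine the exact constant under constraints.

### 3.2 Persistent Price Impact

Now drop the constraints, and let each trade move prices for some time, as in Obizhaeva and Wang (2013). We add to the cost paid at time $t$ the finite sum

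$$\sum_h\Delta x_t^\top C_h\Big(\frac12\Delta x_t+\sum_{j=1}^t\kappa_h^{\,j}\,\Delta x_{t-j}\Big), \tag{11}$$

where each $C_h$ is symmetric positive semidefinite and $\kappa_h\in[0,1)$. The matrices need not commute. Impact is charged when it is paid, whereas GP's Section 2.2 marks positions to the distorted price.

**Proposition 5** *Under Assumption G and with the additional cost (11), for each $m\le n$ there are $m$ single-speed sleeves, with speeds among $\phi_1,\dots,\phi_n$, that together earn at least $m/(2n)$ of the optimal value. No choice of $m$ speeds guarantees more.*

In particular, suppose that each group of signals is traded toward a suitable target at its own decay rate. This earns at least half of the optimum, and the speeds do not depend on any cost parameter.

## 4 Application: Commodity Futures Signals

GP study 15 commodity futures with three signals each. The estimated daily decay rates are $0.1977$, $0.0034$, and $0.0010$, and the discount rate is $\rho=1-e^{-0.02/260}$. They set $\Lambda=\lambda\Sigma$. We ask what can be said without that assumption.

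Here $n=3$, so three sleeves earn at least half of the optimum for every cost matrix. For a single rule, Proposition 3 guarantees 77% if $\chi\le10$, 63% if $\chi\le100$, and 46% if $\chi\le10^4$. Its discount-rate term guarantees 26% for every $\chi$. The multipliers in (9) are about $0.198$, $0.0035$, and $0.0011$.

**Example 2: A liquid and an illiquid contract**

Take two contracts with diagonal $\Sigma$ and $\Lambda$ and independent signals. The first signal decays at the rate $0.1977$ and the second at $0.0010$. Choose costs so that each contract's optimal speed equals the decay rate of its signal, which gives $\chi\approx4.5\times10^4$. Scale the alphas so that the contracts are equally valuable.

The exact formulas in the Appendix reduce the tuning to a one-dimensional maximization. Numerically, the best single-speed rule earns about 51% of $V^*$, and the best static rule about 68%. These costs are illustrative and are not estimates.

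## 5 Conclusion

Outside the proportional case, the worst-case performance of retuned static rules and single-speed rules is determined by the number of alpha-decay rates. One rule guarantees $1/(2n)$ of the optimal value, $n$ rules guarantee one half, and further rules close the gap at the rate $e^{-\pi\sqrt{m/n}}$. These guarantees are sharp, the last up to a constant factor in the loss.

For Gaussian signals that are independent across decay rates, the single-speed guarantee for $m\le n$ extends to the persistent impact (11). The guarantee for one static rule extends, within a factor of two, to symmetric convex constraints. Long-only constraints, and both extensions with signals correlated across decay rates, remain open.

## A Auxiliary Results and Proofs

### A.1 Reduction to One Security

Put $r=\sqrt{1-\rho}$. Let $\mathcal H$ be the Hilbert space of real adapted processes with inner product $\langle x,y\rangle=\rho\sum_tr^{2t}E[x_ty_t]$. The operator $(Lx)_t=x_{t-1}/r$, with $x_{-1}=0$, is an isometry. We have $(L^*x)_t=rE_tx_{t+1}$ and $\Delta=1-rL$.

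Let $\mathcal E\subset\mathcal H$ be the span of the components of $f$, and let $P$ be the orthogonal projection onto $\mathcal E$. By (1), $\mathcal E$ is invariant under $L^*$. Hence $\mathcal E^\perp$ is invariant under $L$, and $PL=AP$ with $A=PL|_{\mathcal E}$. The minimal polynomial of $r(I-\Phi)$ annihilates $L^*|_{\mathcal E}$, and so also its adjoint $A$. Denote its roots, with multiplicity, by $p_1,\dots,p_n$. They lie in the open unit disc.

Both families of rules are invariant under a linear change of basis in the securities. In the proofs of Propositions 1–3 we may therefore take $\Lambda=I$ and $\gamma\Sigma=\operatorname{diag}(g_1,\dots,g_S)$. Then $J$ is a sum over securities.

Fix a security $i$ and drop its index. There is a unique $z\in(0,r)$ with

$$r(z+1/z)=g+1+r^2,\qquad\text{that is,}\qquad g=(r-z)(1-rz)/z. \tag{A.1}$$

Expanding the squares gives $g\|x\|^2+\|\Delta x\|^2=(r/z)\|(1-zL)x\|^2$. Set $y=(1-zL)x$ and $\xi=(1-zL^*)^{-1}\alpha\in\mathcal E$. The security's contribution to $J$ is

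$$\langle\xi,y\rangle-\frac r{2z}\|y\|^2,\qquad\text{with maximum}\quad V_i^*=\frac z{2r}\|\xi\|^2. \tag{A.2}$$

Fix the scalar parameter of a sleeve. As row $i$ of $M$ or $\tilde B$ varies, the sleeve's position in this security ranges over $(1-wL)^{-1}\mathcal E$, where

$$w=r(1-a)\quad\text{(single-speed)},\qquad w=\frac{rs}{g+s}\quad\text{(static)}. \tag{A.3}$$

The rows can be chosen separately for each security. Sleeves with the same scalar parameter merge into one, so we may assume that $w_1,\dots,w_m$ are distinct.

Define

$$b(w)=\frac{w-z}{1-zw},\qquad\Pi=\prod_{j=1}^mb(w_j)^2,\qquad R(\Pi,\beta)=\frac{1-\Pi}{1-\beta\Pi}.$$

On $[0,1]\times[0,1)$, the function $R$ is nonincreasing in $\Pi$ and nondecreasing in $\beta$.

**Lemma 1** *With optimally chosen rows, the sleeves earn at least the share $R\big(\Pi,\prod_k|b(p_k)|^2\big)$ of $V_i^*$. If the signals are independent scalar autoregressions and the security loads only on the one with root $p_k$, the share is exactly $R(\Pi,b(p_k)^2)$.*

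**Proof.** The operator $U=b(L)$ is an isometry, because $\|(L-z)y\|=\|(1-zL)y\|$ for all $y$. Put $T=b(A)=PU|_{\mathcal E}$ and $N=(1-P)U|_{\mathcal E}$. Then $T$ is a contraction and $\|Nv\|^2=\|v\|^2-\|Tv\|^2$.

The spaces $U^kN\mathcal E$, $k\ge0$, lie in $\mathcal E^\perp$. They are mutually orthogonal. Indeed, $U^*Nv'=v'-U^*Tv'\in\mathcal E$, so $\langle U^kNv,Nv'\rangle=\langle U^{k-1}Nv,U^*Nv'\rangle=0$ for $k\ge1$.

Write $b_j=b(w_j)$. The operator $(1-zL)(1-w_jL)^{-1}$ is a nonzero multiple of $(1-b_jU)^{-1}$. Moreover, $1-b_jT$ is invertible on $\mathcal E$, and

$$(1-b_jU)^{-1}(1-b_jT)v=v+b_j(1-b_jU)^{-1}Nv.$$

The attainable processes $y$ are therefore

$$y=\sum_jv_j+\sum_{k\ge1}U^{k-1}\sum_jb_j^kNv_j,\qquad v_1,\dots,v_m\in\mathcal E.$$

With $v=\sum_jv_j$, we have $Py=v$ and

$$\|y\|^2=\|v\|^2+\sum_{k\ge1}\Big\|\sum_jb_j^kNv_j\Big\|^2. \tag{A.4}$$

To minimize (A.4) for given $v$, consider first the scalar functions $\sum_j\theta_j/(1-b_j\zeta)$ in the Hardy space $H^2$. They form the orthogonal complement of $\mathcal BH^2$, where $\mathcal B(\zeta)=\prod_j(\zeta-b_j)/(1-b_j\zeta)$. The projection of the constant $1$ onto this complement is $1-\mathcal B(0)\mathcal B$, whose squared norm is $1-\Pi$. The Cauchy–Schwarz inequality gives

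$$\sum_{k\ge1}\Big(\sum_j\theta_jb_j^k\Big)^2\ge d\,\Big(\sum_j\theta_j\Big)^2,\qquad d=\frac\Pi{1-\Pi},$$

with equality for some real $\theta^*$ satisfying $\sum_j\theta_j^*=1$.

Apply this inequality to each coordinate in an orthonormal basis of $N\mathcal E$. The minimum of (A.4) is $\|v\|^2+d\|Nv\|^2$, attained at $v_j=\theta_j^*v$. By (A.2), after rescaling $v$, the best share for $\xi\ne0$ is

$$\max_{v\in\mathcal E}\frac{2\langle\xi,v\rangle-\|v\|^2-d\,(\|v\|^2-\|Tv\|^2)}{\|\xi\|^2}. \tag{A.5}$$

Let $Z$ be the span of $\xi,A\xi,A^2\xi,\dots$. The characteristic polynomial of $A|_Z$ divides $\prod_k(\zeta-p_k)$. All singular values of $T|_Z$ are at most one, so the smallest is at least $|\det T|_Z|\ge\prod_k|b(p_k)|$. Hence $\|T\xi\|^2\ge\beta\|\xi\|^2$ with $\beta=\prod_k|b(p_k)|^2$. Maximizing (A.5) over multiples of $\xi$ gives at least $1/(1+d(1-\beta))=R(\Pi,\beta)$.

In the independent case, the signals are orthogonal eigenvectors of $T$, and $T\xi=b(p_k)\xi$. The maximizer in (A.5) is then a multiple of $\xi$, which gives the exact value. ∎

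### A.2 Logarithmic Horizons

Put

$$\ell(w)=\log\frac{1+w}{1-w},\qquad\ell_i=\ell(z_i),\qquad c_k=\log\Big|\frac{1+p_k}{1-p_k}\Big|,\qquad\tau(q)=\tanh^2(q/2).$$

For $|w|<1$, we have $b(w)=(X-e^{\ell_i})/(X+e^{\ell_i})$ with $X=(1+w)/(1-w)$. Thus $b(w)^2=\tau(\ell(w)-\ell_i)$ for real $w$. The triangle inequality gives $|b(p_k)|^2\ge\tau(c_k-\ell_i)$, with equality for real $p_k$.

Static rules fit the same coordinates. Substituting (A.1) gives

$$b\Big(\frac{rs}{g_i+s}\Big)=\eta_i\,\frac{z_i-w'}{1-z_iw'},\qquad w'=\frac{1-s}r,\qquad\eta_i=z_i\,\frac{r-z_i}{1-rz_i}\in(0,1). \tag{A.6}$$

The denominator $1-z_iw'$ is positive for all $s>0$. The number $w'$ does not depend on the security.

**Lemma 2** *The following statements hold for both families.*

*(a) In every economy and for all $u_1,\dots,u_m\in\mathbb R$,*

$$V_m\ge\sum_iV_i^*\,R\Big(\prod_j\tau(u_j-\ell_i),\ \prod_k\tau(c_k-\ell_i)\Big).$$

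*(b) Take distinct reals $\bar c_1,\dots,\bar c_n$, reals $\bar\ell_1,\dots,\bar\ell_S$, and a map $i\mapsto k(i)$. There is a sequence of economies with $n$ decay rates, $n$ independent Gaussian signals, and diagonal $\Sigma$ and $\Lambda$, in which security $i$ loads only on signal $k(i)$, such that*

$$\limsup\frac{V_m}{V^*}\le\sup_{u\in\mathbb R^m}\frac1S\sum_iR\Big(\prod_j\tau(u_j-\bar\ell_i),\ \tau(\bar c_{k(i)}-\bar\ell_i)\Big).$$

*Along this sequence, $\log\chi\to2(\max_i\bar\ell_i-\min_i\bar\ell_i)$.*

**Proof.** (a) Moving each $u_j$ to the nearest point of $[\min_i\ell_i,\max_i\ell_i]\subset(0,\ell(r))$ cannot decrease the right side. By continuity, we may then assume that the $u_j$ are distinct points of $(0,\ell(r))$.

Let $w'_j=\tanh(u_j/2)\in(0,r)$. The speeds $a_j=1-w'_j/r$ give $\Pi=\prod_j\tau(u_j-\ell_i)$. By (A.6), the multipliers $s_j=1-rw'_j$ give a value of $\Pi$ that is no larger. Now apply Lemma 1.

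(b) For large $H$, choose $\rho$, the $g_i$, and the decay rates so that

$$\ell(r)=2H,\qquad\ell_i=\bar\ell_i+H,\qquad c_k=\bar c_k+H.$$

Then $z_i,p_k\in(0,r)$, so $g_i>0$ and $\phi_k=1-p_k/r\in(0,1)$. Scale the loadings so that all $V_i^*$ are equal. For single-speed rules, the claim follows from the exact case of Lemma 1.

Consider a static sleeve. If $|w'|<1$, then (A.6) gives $b^2=\eta_i^2\,\tau(u-\bar\ell_i)$ with $u=\ell(w')-H$. If $|w'|\ge1$, then $|z_i-w'|\ge|1-z_iw'|$, so $b^2\ge\eta_i^2\,\tau(u-\bar\ell_i)$ for any $u$. As $H\to\infty$,

$$\eta_i=\tanh\frac{H+\bar\ell_i}2\,\tanh\frac{H-\bar\ell_i}2\to1.$$

The claim follows because $R(\cdot,\beta)$ is nonincreasing and uniformly continuous on $[0,1]$ for each $\beta<1$.

Finally, (A.1) implies

$$e^{2\ell_i}=\frac{g_i+(1+r)^2}{g_i+(1-r)^2}. \tag{A.7}$$

Hence $g_i=(1+r)^2(1-e^{2\ell_i-2\ell(r)})/(e^{2\ell_i}-1)\sim4e^{-2\ell_i}$, which gives the limit of $\chi$. ∎

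### A.3 Proofs of the Propositions

**Proof of Proposition 1.** The map $h\mapsto R(e^{-h},\beta)$ vanishes at zero. It is concave on $[0,\infty)$, being the increasing concave function $y\mapsto y/(1-\beta+\beta y)$ of $y=1-e^{-h}$. Therefore

$$R(\Pi_1\Pi_2,\beta)\le R(\Pi_1,\beta)+R(\Pi_2,\beta), \tag{A.8}$$

$$R(\beta^\theta,\beta)\ge\theta R(\beta,\beta)=\frac\theta{1+\beta}\ge\frac\theta2\qquad(0\le\theta\le1,\ 0<\beta<1). \tag{A.9}$$

*Guarantee.* Choose a uniformly random set of $m$ indices from $\{1,\dots,n\}$, and let the $u_j$ be the corresponding $c_k$. Fix $i$ and put $\beta=\prod_k\tau(c_k-\ell_i)$.

If $\beta>0$, then $\prod_j\tau(u_j-\ell_i)=\beta^\theta$ for a random $\theta\in[0,1]$ with mean $m/n$. By (A.9), the expected coefficient of $V_i^*$ in Lemma 2(a) is at least $m/(2n)$. By continuity in $\ell_i$, this also holds if $\beta=0$. Summing over $i$ gives $V_m\ge\frac m{2n}V^*$.

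*Sharpness.* Fix $D>0$. In Lemma 2(b), take $\bar c_k=4Dk$, and attach to signal $k$ two securities at $\bar c_k\pm D$. For a single $u$, put $q=u-\bar c_k$. Then

$$R\big(\tau(q-D),\tau(D)\big)=\frac{\cosh^2(D/2)}{\cosh^2(D/2)+\sinh^2((q-D)/2)}=\frac{\coth(D/2)}2\Big[\tanh\frac q2-\tanh\Big(\frac q2-D\Big)\Big].$$

The other security gives the same expression with $-q$ in place of $q$. The pair therefore contributes

$$\frac{\coth(D/2)}2\Big[\tanh\Big(\frac u2-2Dk+D\Big)-\tanh\Big(\frac u2-2Dk-D\Big)\Big].$$

The sum over $k$ telescopes and is at most $\coth(D/2)$. By (A.8), the sum with $m$ sleeves is at most $m\coth(D/2)$. Hence $F(m,n)\le\frac m{2n}\coth(D/2)$. Let $D\to\infty$. ∎

**Proof of Proposition 2.** We use the inequalities

$$\Pi(1-\beta)\le1-R(\Pi,\beta)\le\frac{1-\beta}{\Pi^{-1}-1}, \tag{A.10}$$

with the convention $1/0=\infty$.

*Lower bound on the loss.* Put $W=\pi\sqrt{m/n}$ and $\bar c_k=2Wk$. For $q\in[W,(2n+1)W]$, let $\delta(q)$ be the distance from $q$ to the nearest $\bar c_k$. Since $1-\tau(\delta)\ge e^{-\delta}$, a security placed at $q$ and attached to its nearest signal has

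$$1-R\ge e^{-\delta(q)}\prod_j\tau(u_j-q). \tag{A.11}$$

The mean of $\delta$ over the interval is $W/2$. Expanding the logarithm gives

$$\int_{\mathbb R}-\log\tau(q)\,dq=8\sum_{j\ge0}(2j+1)^{-2}=\pi^2.$$

By Jensen's inequality, for every $u$ the mean of the right side of (A.11) is at least

$$\exp\Big(-\frac W2-\frac{m\pi^2}{2nW}\Big)=e^{-W}.$$

That right side is Lipschitz in $q$ with constant $m+1$. Its averages over increasingly fine uniform grids therefore converge to its mean, uniformly in $u$. Placing the $\bar\ell_i$ on such grids in Lemma 2(b) gives $1-F(m,n)\ge e^{-W}$.

*Upper bound on the loss.* We use Ganelius's lemma with exponent $1/2$, in the form given by Jang and Haber (2001, Lemma 1); see also Tanaka, Okayama, and Sugihara (2016, Theorem 2.6). After squaring, it says that there is an absolute constant $C_0$ such that, for every sufficiently large integer $N$, some $a_1,\dots,a_N\in(0,1]$ satisfy

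$$\max_{0\le y\le1}\;y\prod_{j=1}^N\Big(\frac{y-a_j}{y+a_j}\Big)^2\le\epsilon,\qquad\epsilon=C_0e^{-\pi\sqrt{2N}}.$$

Add $a_0=2\epsilon$, and define $\Pi_0(q)=\prod_{j=0}^N\tau(q-\log a_j)\,\tau(q+\log a_j)$. With $y=e^{-|q|}$,

$$1-\tau(q)\le4y,\qquad\Pi_0(q)\le\prod_{j=0}^N\Big(\frac{y-a_j}{y+a_j}\Big)^2.$$

If $y\ge2\epsilon$, then $\Pi_0\le\epsilon/y\le\frac12$, so $\Pi_0^{-1}-1\ge y/(2\epsilon)$. If $y<2\epsilon$, the factor $j=0$ alone gives $\Pi_0^{-1}-1\ge4y/a_0=2y/\epsilon$. In both cases,

$$1-\tau(q)\le8\epsilon\,\big(\Pi_0(q)^{-1}-1\big).$$

In Lemma 2(a), use the $n(2N+2)$ points $c_k\pm\log a_j$. With $q_k=\ell_i-c_k$,

$$1-\prod_k\tau(q_k)\le\sum_k\big(1-\tau(q_k)\big)\le8\epsilon\sum_k\big(\Pi_0(q_k)^{-1}-1\big)\le8\epsilon\Big(\prod_k\Pi_0(q_k)^{-1}-1\Big).$$

By (A.10), each security loses at most the share $8\epsilon$.

Take $N=\lfloor m/(2n)\rfloor-1$. Then at most $m$ sleeves are used, and $\sqrt{2N}\ge\sqrt{m/n}-2$. This proves the bound when $m/n$ exceeds an absolute constant. Since $F\ge0$, enlarging $C$ covers the remaining cases. ∎

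**Proof of Proposition 3.** We have $R(\Pi,\beta)\ge1-\Pi$. By Lemma 2(a), for every $u$,

$$V_1\ge\sum_iV_i^*\operatorname{sech}^2\frac{u-\ell_i}2. \tag{A.12}$$

Let $W$ be the length of $[\min_i\ell_i,\max_i\ell_i]$. Integrate (A.12) against the measure with density $1/4$ on this interval and an atom of mass $1/2$ at each end. Its total mass is $1+W/4$.

Let $\theta_1$ and $\theta_2$ be the hyperbolic tangents of half the distances from $\ell_i$ to the two ends. The integrated coefficient of $V_i^*$ is

$$\tfrac12(\theta_1+1-\theta_1^2)+\tfrac12(\theta_2+1-\theta_2^2)\ge1.$$

Hence $(1+W/4)V_1\ge V^*$. Equation (A.7) gives $e^{2W}\le\max_ig_i/\min_ig_i=\chi$. Also, $W\le\ell(r)=\log((1+r)^2/\rho)\le\log(4/\rho)$. This proves (8).

For the converse, choose $W<\frac12\log\chi_0$ so close to $\frac12\log\chi_0$ that $(4/W)\tanh(W/4)<8/\log\chi_0$. In Lemma 2(b), let $\bar\ell_i=\bar c_i$ run over a fine uniform grid of $[0,W]$, with $k(i)=i$. As the grid is refined, the bound in that lemma tends to

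$$\sup_u\frac1W\int_0^W\operatorname{sech}^2\frac{u-q}2\,dq=\frac4W\tanh\frac W4.$$

Moreover, $\chi\to e^{2W}<\chi_0$. A sufficiently fine grid and a sufficiently large $H$ give the required economy. ∎

**Proof of Proposition 4.** We return to the original securities and let operators act on each coordinate. For vector processes, write $\langle x,y\rangle_M=\langle x,My\rangle$. For positive semidefinite $M$, we have $\langle x,\Delta x\rangle_M\ge(1-r)\|x\|_M^2\ge0$. Define

$$W_k(y)=\langle\alpha^k,y\rangle-\tfrac12\|y\|^2_{\gamma\Sigma}-\tfrac12s_k^2\|y\|_\Lambda^2.$$

*Step 1: An upper bound on any feasible strategy $x^*$.* Let $\mathcal O_k\subset\mathcal H$ consist of the processes $h(f_t^k)$, where $h$ is odd, square integrable, and independent of $t$. These subspaces are closed. They are mutually orthogonal because the groups are independent and odd functions of $f_t^k$ have mean zero.

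Let $P_k$ be the projection onto $\mathcal O_k$, and put $y^k=P_kx^*$. By stationarity, $y^k$ corresponds to the odd part of the function

$$h(\cdot)=\rho\sum_tr^{2t}E[x_t^*\mid f_t^k=\cdot\,].$$

Since $\mathcal C$ is closed, convex, and symmetric, $y^k$ takes values in $\mathcal C$.

The space $\mathcal O_k$ is the orthogonal sum of the Hermite spaces of odd degree $j$. On degree $j$, the operator $L^*$ is multiplication by $r(1-\phi_k)^j$. Hence $P_k\Delta x^*$ is obtained from $y^k$ by multiplying its degree-$j$ component by $1-r^2(1-\phi_k)^j\ge s_k$. It follows that $\|P_k\Delta x^*\|_\Lambda\ge s_k\|y^k\|_\Lambda$. Bessel's inequality now gives

$$J(x^*)\le\sum_kW_k(y^k). \tag{A.13}$$

*Step 2: A lower bound on the static rule.* Fix $k$, and write $x=x^k$, $s=s_k$, and $G=\langle\alpha^k,x\rangle$. In the norm given by $\gamma\Sigma+s\Lambda$, the update (9) is a strict contraction in $x_{t-1}$ and is Lipschitz in $\alpha^k_t$. It returns zero when both are zero. Thus $x$ has bounded second moments and is admissible.

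The first-order condition for (9) implies, for every admissible process $y$ with values in $\mathcal C$,

$$\big\langle\tfrac12\alpha^k-\gamma\Sigma x-s\Lambda\Delta x,\;y-x\big\rangle\le0. \tag{A.14}$$

Taking $y=0$ gives $\|x\|_{\gamma\Sigma}^2\le G/2$. Next take $y_t=x_{t-1}$. Since $\langle\alpha^k,\Delta x\rangle=\langle(1-rL^*)\alpha^k,x\rangle=sG$, this gives $\|\Delta x\|^2_\Lambda\le G/2$. The other groups' alphas have mean zero and are independent of $x$. Therefore

$$J(x^k)=G-\tfrac12\|x\|^2_{\gamma\Sigma}-\tfrac12\|\Delta x\|_\Lambda^2\ge G/2.$$

*Step 3: Comparison.* Take $y=y^k$ in (A.14), and use $\langle\Delta x,x\rangle_\Lambda\ge0$. Then

$$\begin{aligned}\langle\alpha^k,y\rangle&\le G+2\langle x,y\rangle_{\gamma\Sigma}-2\|x\|^2_{\gamma\Sigma}+2s\langle\Delta x,y\rangle_\Lambda\\&\le G+\tfrac12\|y\|^2_{\gamma\Sigma}+2\|\Delta x\|_\Lambda^2+\tfrac12s^2\|y\|_\Lambda^2.\end{aligned}$$

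Hence $W_k(y^k)\le2G\le4J(x^k)$. With (A.13), this proves (10).

If $\mathcal C=\mathbb R^S$, the first-order condition is $\frac12\alpha^k=\gamma\Sigma x+s\Lambda\Delta x$. Projecting it onto the linear span of $f^k$ gives $\frac12\alpha^k=(\gamma\Sigma+s^2\Lambda)\bar x$, where $\bar x$ is the projection of $x$. So

$$G=\tfrac12\big\langle\alpha^k,(\gamma\Sigma+s^2\Lambda)^{-1}\alpha^k\big\rangle=\max_yW_k(y),$$

and $W_k(y^k)\le2J(x^k)$. The $x^k$ are independent with mean zero, so their values add. ∎

**Proof of Proposition 5.** For $z\in[0,r]$, put $Q_z=(1-rL)(1-zL)^{-1}$. With $z=r\kappa_h$, the discounted value of term $h$ in (11) is

$$\tfrac12\big\langle\Delta x,(1+zL)(1-zL)^{-1}\Delta x\big\rangle_{C_h}=\tfrac12(1-z^2)\|Q_zx\|^2_{C_h}.$$

The risk penalty involves $Q_r=1$, and the temporary cost involves $Q_0=\Delta$. The objective thus has the form

$$J(x)=\langle\alpha,x\rangle-\tfrac12\sum_z\|Q_zx\|^2_{M_z},$$

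where the sum is over finitely many $z\in[0,r]$ and each $M_z$ is positive semidefinite.

Let $x^*$ be optimal, and let $y^k$ be its projection onto the linear span of $f^k$. On that span, $L^*$ is multiplication by $p_k=r(1-\phi_k)$. The projection of $Q_zx^*$ is therefore $q_{kz}y^k$, where $q_{kz}=(1-rp_k)/(1-zp_k)$. By Bessel's inequality,

$$J(x^*)\le\sum_kW_k,\qquad W_k=\langle\alpha^k,y^k\rangle-\tfrac12\sum_zq_{kz}^2\|y^k\|^2_{M_z}.$$

Fix $k$, write $p=p_k$, and put $\hat x=(1-p^2)(1-pL)^{-1}y^k$. This is a single-speed rule with speed $\phi_k$, and its projection onto the span of $f^k$ is $y^k$. We claim that

$$\|Q_z\hat x\|^2_{M_z}\le2q_{kz}^2\|y^k\|^2_{M_z}. \tag{A.15}$$

Let $U=(L-p)(1-pL)^{-1}$. It is an isometry with $U^*y^k=0$, so the processes $U^jy^k$ are orthogonal in $\langle\cdot,\cdot\rangle_{M_z}$ and have equal norms. Put $r'=(r-p)/(1-rp)$ and $z'=(z-p)/(1-zp)$, so that $-p\le z'\le r'<1$. Substituting $L=(U+p)(1+pU)^{-1}$ gives

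$$Q_z\hat x=q_{kz}(1+pU)(1-r'U)(1-z'U)^{-1}y^k.$$

Let $\mu=z'+p\in[0,1+z']$ and $\nu=r'-z'\in[0,1-z']$. The squared Taylor coefficients of $(1+p\zeta)(1-r'\zeta)/(1-z'\zeta)$ sum to

$$1+(\mu-\nu-z')^2+\frac{\mu^2\nu^2}{1-z'^2}.$$

This expression is convex in each of $\mu$ and $\nu$ separately, so it is largest at a corner of the rectangle. The corner values are $1+z'^2$, $2$, $2$, and $2$. This proves (A.15).

By (A.15), $J(\hat x/2)\ge W_k/2$. The sleeves for different $k$ are independent with mean zero, so their values add. The best $m$ of them therefore earn at least $\frac m{2n}J(x^*)$. Sharpness follows from Proposition 1, whose examples satisfy Assumption G with all $C_h=0$. ∎
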